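# A short proof of Jeroslow's lower bound for the pivot rule of maximizing criterion improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Jeroslow's theorem that, for each fixed $d\ge 2$, the Simplex Algorithm with the pivot rule of maximizing criterion improvement can require on the order of $n^{[d/2]}$ pivots on a simple $d$-polytope with at most $n$ facets. The polytopes are reversible in Jeroslow's sense, and are obtained by iterating one explicit system of inequalities.

## 0. Introduction

Klee and Minty [5] showed that, in fixed dimension $d$, Dantzig's pivot rule can spend on the order of $n^{[d/2]}$ pivots on a polytope with $n$ facets. They left open the case of the rule that always moves to the best adjacent vertex. Jeroslow [3] settled that case by proving the same bound.

His proof adds two dimensions at a time. It places two sequences of points in the plane by alternating parallelograms and trapezoids, and uses them to deform the product of a polytope with a polygon. It then identifies the vertices of the resulting convex hull, and appeals to a lemma and an argument of [5] for the combinatorial type. The closest later treatment is that of Amenta and Ziegler [1], who organized this and the other classical examples into a theory of deformed products. Their Theorem 3.4 supplies the combinatorial type, once one has constructed two suitable polygons with corresponding sides parallel. Disser and Mosis [2] obtained an exponential bound from Markov decision processes, but there the dimension grows with the number of facets.

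Is any of this plane construction necessary? The rule sees only the graph and the criterion values, and we observe that these values can be prescribed directly. Given *any* affine functions $h_1<\dots<h_K$ on a simple polytope $P$, the system (2) below stacks $K$ copies of the graph of $P$ in a polytope two dimensions higher, with criterion $h_j$ on the $j$-th copy. The theorem follows by writing down one such chain of functions. There are no points or slopes to choose, no parallelism to check, and no convex hull to analyze. We need no theorem on deformed products and no separate constructions in dimensions two and three.

The reason the algorithm is slow remains the classical one. Sweeping back and forth through $P$ is due to Klee and Minty. Reversibility, and the use of a short edge to keep the algorithm from leaving a sweep early, are due to Jeroslow; a related padding device for local search appears in [4]. Our polytopes are deformed products in the sense of [1], and (2) uses the standard linear description of a convex piecewise linear function. What we contribute is this description of the examples and the short verification that it permits.

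## 1. The main construction

Let $P$ be a simple polytope and $\phi$ an affine criterion function. A *pivot* is a move to an adjacent vertex with strictly larger $\phi$, and its *gain* is the increase in $\phi$. The algorithm takes a pivot of largest gain, and stops when no pivot exists. We call its path, from the initial vertex until it stops, a *$\phi$-run* if every choice along the way is unique.

Following [3], we say that $P$ is *reversible of length $t$* if there are a linear functional $\phi$ and vertices $p,p^*$ such that

(i) there is a $\phi$-run of $t$ pivots from $p$ to $p^*$;

(ii) there is a $(-\phi)$-run of $t$ pivots from $p^*$ to $p$.

For $n\ge d+1$, let $M(d,n)$ be the greatest length of a reversible simple $d$-polytope with at most $n$ facets. A point, which has no facets, is reversible of length $0$. A simplex of positive dimension is reversible of length $1$, as any $\phi$ with distinct values at its vertices shows.

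We shall prove that, for all integers $d\ge0$, $n\ge d+1$ and $k\ge1$,

$$M(d+2,\;n+2k+2)\ \ge\ k\,M(d,n)+2k-1. \tag{1}$$

This gives Theorem 1 of [3], with a larger constant.

**Theorem 1.** *Let $d\ge2$ and $m=[d/2]$. Then $M(d,\,2m(k+1)+2)\ge k^m$ for every integer $k\ge1$. Hence*

$$\liminf_{n\to\infty}\frac{M(d,n)}{n^{m}}\ \ge\ \frac1{(2m)^m}\ \ge\ \frac1{6^{m^2}},$$

*and there is a constant $\gamma_d>0$ such that $M(d,n)\ge\gamma_d\,n^m$ for all $n\ge d+1$.*

**Proof** (assuming (1)). Start from $M(0,2)$ if $d$ is even and from $M(1,2)$ if $d$ is odd, and apply (1) $m$ times. The first application gives a length of at least $k$, and each later one multiplies the length by at least $k$. This proves the first assertion.

For large $n$ take $k=[(n-2)/(2m)]-1$. Then $M(d,n)\ge k^m$ and $k/n\to1/(2m)$, which gives the lower limit; also $2m\le 6^m$. Finally, the simplex shows that $M(d,n)/n^m>0$ for every $n\ge d+1$. A positive sequence with positive lower limit has a positive infimum $\gamma_d$. ∎

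All the geometry needed for (1) is in the following lemma, which we prove at the end of the section.

**Lemma 2.** *Let $P\subseteq\mathbf R^d$ be a simple $d$-polytope with $n$ facets. Let $h_1,\dots,h_K$, where $K\ge2$, be affine functions with $h_1<\dots<h_K$ throughout $P$. For sufficiently large $C$, the points $(x,y,z)\in P\times\mathbf R^2$ satisfying*

$$h_1(x)\le z\le h_K(x),\qquad \sum_{i=1}^{j}\bigl(z-h_i(x)\bigr)\le y\le C\quad(j=1,\dots,K-1) \tag{2}$$

*form a simple $(d+2)$-polytope $Q$ with $n+K+2$ facets. For each vertex $v$ of $P$ and each $j=1,\dots,K$, it has a vertex $[v,j]$ at which $z=h_j(v)$. The neighbors of $[v,j]$ are:*

(a) *the vertices $[w,j]$, with $w$ adjacent to $v$ in $P$;*

(b) *the vertices $[v,j\pm1]$, where the index is in range;*

(c) *if $j=1$ or $j=K$, one further vertex, with the same value of $z$ as $[v,j]$.*

We call the vertices $[v,j]$ with a fixed $j$ the *$j$-th layer*. Thus, from layer $j$, a pivot for the criterion $z$ either stays in the layer or goes to layer $j+1$. A pivot for $-z$ either stays in the layer or goes to layer $j-1$.

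**Proof of (1).** Let $P$ be a simple $d$-polytope with at most $n$ facets, reversible of length $t=M(d,n)$ by means of $\phi,p,p^*$. Scale $\phi$ so that every pivot of both runs gains more than $1$. Choose $L>1+2\max_P|\phi|$, and put

$$f_i=iL+(-1)^{i-1}\phi\qquad(i=1,\dots,k).$$

Let $Q$ be the polytope that Lemma 2 gives, with $K=2k$, for the chain

$$f_1\;<\;f_1+1\;<\;f_2\;<\;f_2+1\;<\;\dots\;<\;f_k\;<\;f_k+1 .$$

It has at most $n+2k+2$ facets. On layer $2i-1$ we have $z=f_i$, and on layer $2i$ we have $z=f_i+1$.

Write $e_0,e_1,\dots,e_k$ for the alternating sequence $p,p^*,p,\dots$. On $P$ there is an $f_i$-run from $e_{i-1}$ to $e_i$ and a $(-f_i)$-run from $e_i$ to $e_{i-1}$. Each consists of $t$ pivots of gain greater than $1$.

Start the algorithm on $Q$ at $[e_{i-1},2i-1]$, with criterion $z$. At each vertex of this layer, the only pivot that leaves the layer gains exactly $1$. So the algorithm copies the $f_i$-run, and reaches $[e_i,2i-1]$ after $t$ pivots. No neighbor of $e_i$ improves $f_i$ or $f_i+1$. The algorithm is therefore forced to $[e_i,2i]$, where it stops if $i=k$, and from which it is otherwise forced to $[e_i,2i+1]$. In symbols,

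$$[e_{i-1},2i-1]\ \xrightarrow{\ t\text{ pivots}\ }\ [e_i,2i-1]\ \to\ [e_i,2i]\ \to\ [e_i,2i+1].$$

Joining these paths for $i=1,\dots,k$ gives a $z$-run of $kt+2k-1$ pivots from $[e_0,1]$ to $[e_k,2k]$.

With criterion $-z$, the only pivot that leaves layer $2i$ again gains exactly $1$. The same argument, applied to the $(-f_i)$-run, gives

$$[e_i,2i]\ \xrightarrow{\ t\text{ pivots}\ }\ [e_{i-1},2i]\ \to\ [e_{i-1},2i-1]\ \to\ [e_{i-1},2i-2],$$

except that for $i=1$ the algorithm stops at $[e_0,1]$. Joining these paths for $i=k,\dots,1$ gives a $(-z)$-run of $kt+2k-1$ pivots from $[e_k,2k]$ to $[e_0,1]$. Hence $Q$ is reversible of that length. ∎

**Proof of Lemma 2.** Write $g_j=\sum_{i\le j}(z-h_i(x))$. Take $C$ larger than every value of every $g_j$ on the compact set where $x\in P$ and $h_1(x)\le z\le h_K(x)$.

Fix $x\in P$. If $h_j(x)<z<h_{j+1}(x)$, the difference $g_i-g_{i-1}=z-h_i(x)$ is positive for $i\le j$ and negative for $i>j$. So $g_j$ is the unique largest of $g_1,\dots,g_{K-1}$ on that interval. The solutions $(z,y)$ of (2) therefore form a polygon with $K+2$ sides, one for each inequality. In cyclic order they are:

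- the left wall $z=h_1(x)$;
- the floor segments $y=g_1,\ \dots,\ y=g_{K-1}$;
- the right wall $z=h_K(x)$;
- the ceiling $y=C$.

This order does not depend on $x$. The $K$ corners of the floor lie at $z=h_1(x),\dots,h_K(x)$.

The nonempty faces of a polytope correspond, with inclusion reversed, to its *tight sets*: the sets of defining inequalities that hold with equality at its various points. The tight sets of the polygon are the same for every $x$. So the tight sets of $Q$ are exactly the unions of a tight set of $P$ with a tight set of a $(K+2)$-gon, and these are the tight sets of the product of $P$ with a $(K+2)$-gon. Thus $Q$ has the face lattice of that product. In particular it is simple, has dimension $d+2$, and has $n+K+2$ facets.

A vertex of $Q$ is accordingly a vertex $v$ of $P$ together with a corner of the polygon over $v$. An edge replaces one of these two by an adjacent one. Let $[v,j]$ be the $j$-th floor corner over $v$. Changing $v$ gives (a), moving along the floor gives (b), and moving up a wall, on which $z$ is constant, gives (c). ∎

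This completes the proof of Theorem 1.

## 2. Concluding comments

The larger constant in Theorem 1 comes from spending the same number of facets at every step, and could also be extracted from Jeroslow's own recurrence. It has the right form. By the Upper Bound Theorem [6], a $d$-polytope with $n$ facets has at most

$$\binom{n-\lceil d/2\rceil}{m}+\binom{n-m-1}{\lceil d/2\rceil-1}$$

vertices, where $m=[d/2]$. Hence $\limsup_n M(d,n)/n^m\le 2/m!\le 2(e/m)^m$, so our constant is within a factor $2(2e)^m$ of the best possible.

Taking $k=2$ and starting from a point gives, for even $d$, a program with $3d$ inequalities that requires $3(2^{d/2}-1)$ pivots. Its data can be kept small. Suppose that $\phi$ is integral at the vertices and $|\phi|\le B$ for an integer $B$. We may then use $2\phi$, $L=4B+2$ and $C=6(10B+5)+1$, and the new criterion is integral at the vertices with $|z|\le10B+5$. All coefficients are thus integers with $O(d)$ digits, so the number of pivots is not polynomial in the length of the input either.

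The criterion is constant along the walls, which the definition of reversibility allows. If unique optima are wanted, replace the wall inequalities at each step by $z\ge h_1+\delta(y-g_1)$ and $z\le h_K-\delta(y-g_{K-1})$, with $\delta>0$ small. Since $Q$ is simple its combinatorial type is unchanged, and the vertices $[v,j]$ do not move. Going up a wall is now a strict loss where a run ends. Elsewhere on the runs it gains less than $1$, while a pivot of gain $1$ is available. Both runs are therefore unchanged, and by induction they end at unique optima.

Jeroslow closes with a sketch for rules that look several pivots ahead. That extension is not part of his Theorem 1, and we have not treated it here.
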